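# Adoption Maximization without Monotonicity: A Sharp Threshold for Independent Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the information adoption framework, a message spreads as an independent cascade, and each user then adopts with a probability determined by the active nodes in her closed in-neighborhood. Existing guarantees assume that more exposure never lowers this probability. We remove that assumption and allow arbitrary submodular adoption functions with values in $[0,1]$. The adoption spread can then be neither monotone nor submodular. Nevertheless, if the probabilities entering each node sum to at most $1$ and any node may be seeded, a randomized polynomial-time algorithm achieves a constant fraction of the optimum, up to an arbitrarily small additive error. The threshold is sharp: for every fixed $\gamma>0$, allowing sums of $1+\gamma$ makes the problem inapproximable within $n^{1/2-\epsilon}$ unless NP = RP. More generally, we define a local network parameter called resistance. For networks of resistance at least a fixed $\rho>0$, the best achievable ratio is $\Theta(\rho)$, under the same complexity assumption. For the weighted cascade model we obtain the explicit ratio $1/(4e)$.

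**Keywords:** Social network; Information adoption; Overexposure; Non-monotone submodular function; Approximation algorithm

## 1 Introduction

Influence maximization [9] treats a user who passes on a message as having adopted it. Jin et al. [8] separated the two events. In their framework the message first propagates, and each user then adopts according to a function of the propagators around her. They obtained a $(1-1/e-\epsilon)$-approximation when these functions are submodular and increasing. Monotonicity is their Assumption 1.

Once adoption is separate from propagation, monotonicity is a real restriction. The response to repeated exposure can rise and then fall [15], and reaching one audience can put off another [1]. These are also the situations in which more propagation and more adoption are conflicting goals. Standard algorithms fail in them.

**Motivating Example:** *A gallery can invite $k\ge3$ people to post about an opening. Promoters $b_1,\dots,b_k$ form a path, each surely reposting the previous one. Critics $c_1,\dots,c_k$ post only if invited. Two guests attend exactly when $b_k$ posts. For each $i$, a collector attends exactly when $c_i$ posts and $b_k$ does not.*

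Every adoption function here is submodular, and inviting the critics brings $k$ attendees. But each promoter alone brings two, and each critic only one. So both greedy and the random greedy algorithm for non-monotone submodular functions [3] begin with a promoter and end with two attendees. The spread is not even submodular: given all the critics, the first promoter has marginal value $2-k$ and the second has marginal value $0$.

We determine when such problems can be approximated. Call the sum of the probabilities entering a node its *in-weight*. For arbitrary $[0,1]$-valued submodular adoption functions under independent cascade, our contributions are as follows. The algorithmic guarantees hold in expectation, with additive error $\epsilon$, in time polynomial in the input size and $1/\epsilon$.

- **An optimal-order algorithm.** On every directed network of resistance $\rho>0$, with every node available as a seed, we obtain ratio $\Omega(\rho)$ (Theorem 4.2). The linear dependence on $\rho$ is optimal unless NP = RP (Theorem 3.1).
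- **A sharp threshold.** In-weights at most $1$ imply $\rho\ge1/4$, and hence a constant ratio. In-weights at most $1+\gamma$ give polynomial inapproximability, even on acyclic networks of in-degree two.
- **An explicit ratio.** For the weighted cascade model, which is used in the experiments of [8], a short argument gives $1/(4e)$ (Theorem 4.1).

## 2 Related Work

Earlier work falls into two groups, according to whether additional activations can be harmful.

For monotone objectives, Kempe et al. [9] and Mossel and Roch [13] showed that submodularity survives propagation. Information coverage [17] and information adoption [8] rely on this property. The polling method [2] has recently led to nearly linear running times for influence maximization at every budget [18, 19]. As the example shows, the underlying submodularity is lost without monotonicity.

For harmful activations, Abebe et al. [1] studied deterministic propagation with signed additive payoffs. They solved the unbudgeted problem and showed that the budgeted one has no multiplicative approximation unless P = NP. They named probabilistic propagation and neighbor-dependent adoption as further directions. Our model has both, although our payoffs are probabilities and so are nonnegative. Differences of submodular functions [14, 16] and the sandwich method [12] come with instance-dependent guarantees. He and Kempe [7] proved polynomial hardness for another non-monotone influence objective, and our reduction is in a similar spirit. To our knowledge, no worst-case approximation guarantee was known for general non-monotone submodular adoption.

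We borrow three tools. The random greedy step is due to Buchbinder et al. [3]. Lemma 4.1 is a standard consequence of Lovász's convexity theorem [11], and its first part is a form of the sampling lemmas in [3, 4]. Making a submodular function monotone by minimizing over supersets is classical [5]. The new ingredients are to minimize only over a random set read from the live-edge graph, and a comparison of marginal values across different live-edge graphs.

## 3 The Framework without Monotonicity

We first define the problem, then give special cases, and finally prove the lower bounds.

### 3.1 Framework & Maximization Task

Let $G=(V,E)$ be a directed graph with $n$ nodes and no loops.

**Propagation Stage.** Each edge $e$ is independently *live* with probability $p(e)$, and otherwise *dead*. In the resulting graph $g$, a seed set $S$ activates the set $R_g(S)$ of nodes reachable from it. We omit $g$ when it is clear.

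**Adoption Stage.** Let $U_v$ consist of $v$ and its in-neighbors. Node $v$ adopts with probability $f_v(R(S)\cap U_v)$, where $f_v:2^{U_v}\to[0,1]$ is submodular and given by a value oracle. Put
$$f(A)=\sum_v f_v(A\cap U_v),\qquad F(S)=\mathbb E f(R(S)).$$
Our algorithms use only that $f$ is submodular with values in $[0,n]$.

**Problem 1.** *Given $G$, $p$, the functions $f_v$ and $1\le k\le n$, find $S\subseteq V$ with $|S|\le k$ maximizing $F(S)$. Denote the maximum by $OPT$.*

For each node $v$ with in-edges, fix an in-edge of largest probability. It is the *main edge* of $v$, and its tail is the *parent* of $v$. The other in-edges are *side edges*. Table 1 defines the associated quantities. The *length* of a set of main edges is the sum of their values $\eta_v$.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $\eta_v$ | probability that the main edge of $v$ is dead ($0$ if there is none) |
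| $a_v$ | probability that some side edge of $v$ is live |
| $d_v$ | probability that no in-edge of $v$ is live |
| $\rho_v$ | $d_v/(d_v+a_v)$, taken to be $1$ if $a_v=0$ |
| $\rho$ | $\min_v\rho_v$, the *resistance* of the network |
| $h(A\mid X)$ | $h(A\cup X)-h(X)$ |

Resistance compares the chance that a node is cut off with the chance that it has a live side edge. Since $d_v+a_v\le1$, we always have $\rho_v\ge d_v$.

### 3.2 Special Cases

Besides the increasing submodular functions of [8], the framework contains the following rules.

- *Fatigue:* any concave function, with values in $[0,1]$, of the number of active in-neighbors.
- *Reposting in place of adopting:* $(1-\kappa\mathbf 1[v\in A])\,h(A\setminus\{v\})$, where $\kappa\in[0,1]$ and $h$ is monotone submodular with values in $[0,1]$.
- *Audience conflict:* $\mathbf 1[u\in A,\ u'\notin A]$.

In the *weighted cascade* model, $p(u,v)=1/\mathrm{indegree}(v)$, so all in-weights are at most $1$.

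**Observation 1.** *If all in-weights are at most $1$, then $\rho\ge1/4$.*

*Proof.* If all in-edges of $v$ have probability at most $1/2$, then $1-p\ge4^{-p}$ gives $\rho_v\ge d_v\ge1/4$. Otherwise $a_v\le\eta_v<1/2$. Then $d_v=\eta_v(1-a_v)\ge a_v/2$, so $\rho_v\ge1/3$. ∎

### 3.3 Computational Complexity

**Theorem 3.1.** *Fix $\epsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm achieves either of the following expected ratios, even with additive error $1$.*

1. *Ratio $n^{-1/2+\epsilon}$ on acyclic networks with in-degrees at most $2$ and in-weights at most $1+\gamma$, for a fixed $\gamma\in(0,1]$.*
2. *Ratio $\delta/(1-\sqrt\delta)^2+\epsilon$ on acyclic networks with $d_v\ge\delta$ for all $v$, for a fixed $\delta\in(0,1/4)$. Such networks have $\rho\ge\delta$.*

*Proof.* For every $\xi>0$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\xi}$ from those with independence number at most $N^\xi$ [10, 20]. Given such a graph, put $k=\lceil N^{1-\xi}\rceil$.

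For each vertex $j$, create a node $u_j$ without in-edges, a guard $v_j$, and a user $z_j$. The user has edges of probability $1/4$ from $u_j$ and $v_j$, and adopts exactly when $u_j$ is active and $v_j$ is not. All other adoption functions are zero.

We attach to $v_j$ a gadget whose only inputs are the nodes $u_i$ with $i$ adjacent to $j$. If any input is seeded, the gadget will leave $v_j$ inactive with probability at most $q$.

An independent set of size $k$ gives $OPT\ge k$. Conversely, given $|S|\le k$, consider the vertices $j$ for which $u_j$ is seeded and no input of $v_j$ is seeded. They form an independent set of size at least $F(S)-qk$.

For (1), the gadget is a path of probability-one edges ending at $v_j$. Each path node receives one further edge, of probability $\gamma$, from an input, and each input is used $\lceil\gamma^{-1}\ln N\rceil$ times. Thus $q\le1/N$ and $n=O(N^2\log N)$.

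For (2), the gadget is a complete binary tree directed toward $v_j$, with edge probability $p=1-\sqrt\delta>1/2$. Each leaf has an edge of probability $1/(2N)$ from each input. Then $d_v\ge\delta$ everywhere. If an input is seeded, the leaves are independently active with probability at least $1/(2N)$. Each level transforms this lower bound by $x\mapsto2px-p^2x^2$. This map is increasing and concave on $[0,1]$, has slope $2p>1$ at zero, and fixes $1-(1-p)^2/p^2$. Hence $O(\log N)$ levels give $q\le\delta/(1-\sqrt\delta)^2+\epsilon/2$, and the network has polynomial size. The slack also allows $p$ to be rounded down to a rational.

In either case, take $\xi$ small enough. On a large positive instance, the supposed algorithm yields an independent set of expected size at least $N^\xi+1$. The size then exceeds $N^\xi$ with probability at least $1/N$, and repetition gives NP = RP. ∎

## 4 An Envelope-Based Algorithm for Adoption Maximization

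The difficulty is that many seeds can activate the same harmful node, so their marginal values count its harm many times. We choose a random set $Z$, the *ceiling*, outside which this overlap is controlled. We then evaluate seeds as if an adversary could activate any further nodes of $Z$. Activations in $Z$ become harmless, and little value is lost if each inactive node has a fair chance of lying outside $Z$.

### 4.1 A Lower Estimate of F(S)

Say that $h$ is *monotone on $Z$* if $h(A\cup\{z\})\ge h(A)$ for all $A\subseteq V$ and $z\in Z$. For sets $A_i$ with weights $y_i\ge0$, the *load* of a node $x$ is $\ell(x)=\sum_{i:x\in A_i}y_i$.

**Lemma 4.1.** *Let $h$ be nonnegative and submodular.*

*(a) If a random set $B$ contains each node of $A$ with probability at least $q_1$, and each other node with probability at most $q_0\le q_1$, then $\mathbb Eh(B)\ge(q_1-q_0)h(A)$.*

*(b) If $h$ is monotone on $Z$ and all loads outside $Z$ are at most $M$, then $\sum_iy_ih(A_i\mid X)\ge-Mh(X)$.*

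*(c) If $h$ is monotone on $Z$ and the sets $A_i\setminus Z$ are disjoint, then $\sum_ih(A_i\mid X)\ge h(\bigcup_iA_i\mid X)$.*

*Proof.* The Lovász extension of the submodular function $h(\cdot\mid X)$ is convex and positively homogeneous [11]. Therefore
$$\sum_iy_ih(A_i\mid X)\ge\int_0^\infty h(\{x:\ell(x)>t\}\mid X)\,dt.$$
For (a), take $X=\emptyset$ and let the weights be the distribution of $B$. This gives $\mathbb Eh(B)\ge\int_0^1h(\{\ell>t\})\,dt$, and the level set is $A$ for $q_0\le t<q_1$. For (b), the integrand is always at least $-h(X)$, and it is nonnegative for $t\ge M$. For (c), use unit weights. The level set is the union for $t<1$ and lies in $Z$ for $t\ge1$. ∎

Define the *envelope*
$$f^Z(A)=\min_{W\subseteq Z}f(A\cup W).$$
It is computable in polynomial time by submodular minimization [6].

**Lemma 4.2.** *The function $f^Z$ is submodular and monotone on $Z$, and $0\le f^Z\le f$. Moreover, if $Z\subseteq Z'$ and $X\subseteq X'$, then for every $L$,*
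$$f^{Z'}(L\mid X')\le f^Z(X\cup L)-f^{Z\cup L}(X).\tag{4.1}$$

*Proof.* The bounds and monotonicity follow from the definition. Let $A\cup W$ and $B\cup W'$ attain $f^Z(A)$ and $f^Z(B)$. Their union and intersection extend $A\cup B$ and $A\cap B$ by subsets of $Z$. So submodularity of $f$ gives that of $f^Z$.

For (4.1), let the sets $P$ and $Q$ attain $f^Z(X\cup L)$ and $f^{Z'}(X')$. Then $P\cup Q$ extends $X'\cup L$ by a subset of $Z'$, and $X\subseteq P\cap Q\subseteq X\cup L\cup Z$. Hence
$$f(P)+f(Q)\ge f(P\cup Q)+f(P\cap Q)\ge f^{Z'}(X'\cup L)+f^{Z\cup L}(X).\qquad∎$$

Given a ceiling rule $g\mapsto Z(g)$, put
$$H(S)=\mathbb E f^{Z(g)}(R_g(S)),\qquad \Delta(u\mid S)=H(S\cup\{u\})-H(S).$$
Then $0\le H(S)\le F(S)$.

### 4.2 Seed Set Selection

The algorithm takes a ceiling rule, a family of node sets called *chains*, and a step size $\beta\le1$. A vector $y\in\mathbb R_{\ge0}^V$ is *feasible* if its total is at most $k$ and its sum over each chain is at most $1$.

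**Algorithm 1** Random greedy on the envelope

```
1: S = ∅.
2: for i = 1 to k do
3:     Estimate every Δ(u | S) from ⌈4k²n⁴/ε²⌉ fresh live-edge graphs.
4:     Find a feasible y maximizing the estimate of Σ_u y_u Δ(u | S).
5:     Draw at most one node, choosing u with probability β y_u / k,
       and add it to S.
6: end for
7: return S.
```

Our ceilings are computable in polynomial time and we use at most $n^2$ chains, so the running time is polynomial.

Let $S_i$ be the set after $i$ steps, and let $h_i=\mathbb EH(S_i)$. Each sample lies in $[-n,n]$. Summing the $n$ standard deviations shows that the largest estimation error in a step has expectation at most $\epsilon/(2k)$. Hence, for every fixed feasible $y$,
$$h_{i+1}\ge h_i+\frac\beta k\,\mathbb E\sum_uy_u\Delta(u\mid S_i)-\frac\epsilon k.\tag{4.2}$$
Also, whatever the history, a step picks from a given chain with probability at most $\beta/k$.

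We first treat a case that shows the main idea. A *relay* is a node with exactly one in-edge, of probability $1$.

**Theorem 4.1.** *Suppose every node is a relay or has $d_v\ge\delta$. Then Algorithm 1, with suitable parameters, returns $S$ with $|S|\le k$ and*
$$\mathbb EF(S)\ge(\delta/e)\,OPT-\epsilon.$$
*For the weighted cascade model this holds with $\delta=1/4$.*

*Proof.* Starting from $x$, move to the parent as long as the current node is a relay. Let $P_x$ be the set of nodes visited, and let $r(x)$ be the non-relay reached, if any. Use the chains $P_x$, step size $\beta=1$, and
$$Z=\{x: r(x)\text{ exists and has a live in-edge}\}.$$
If $x\notin Z$, the nodes that reach $x$ are exactly those of $P_x$.

Let $O$ be an inclusion-minimal optimal set. Of any two nodes in a chain, one surely activates the other. So $O$ has at most one node in each chain. Thus its indicator vector is feasible, and the sets $R(o)\setminus Z$ for $o\in O$ are disjoint. Lemma 4.1(c) gives
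$$\sum_{o\in O}\Delta(o\mid S_i)\ge H(O\cup S_i)-H(S_i).$$

Condition on $R(O)=A$, and let $x\notin A$. If $r(x)$ exists, it lies outside $A$. Its in-edges from $A$ are dead, and its other in-edges keep their original distribution. So $x\notin Z$ with probability at least $\delta$. Independently, $S_i$ misses $P_x$ with probability at least $(1-1/k)^i$. When both events occur, $x$ is absent from the set attaining $f^Z(A\cup R(S_i))$. Lemma 4.1(a) therefore gives
$$\mathbb EH(O\cup S_i)\ge\delta(1-1/k)^i\,OPT.$$
By (4.2),
$$h_{i+1}\ge\Big(1-\frac1k\Big)h_i+\frac\delta k\Big(1-\frac1k\Big)^iOPT-\frac\epsilon k.$$
Hence $h_k\ge\delta(1-1/k)^{k-1}OPT-\epsilon\ge(\delta/e)OPT-\epsilon$.

In the weighted cascade model, a node of in-degree one is a relay, and a node of in-degree $t\ge2$ has $d_v=(1-1/t)^t\ge1/4$. ∎

A general network may contain long paths of edges that fail only rarely, and most of the adoption may come from those failures. Several seeds on one such path can then all be useful. Our main theorem covers this case as well.

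**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. On every instance of Problem 1 with resistance $\rho>0$, Algorithm 1 with the parameters of Section 5.1 returns $S$ with $|S|\le k$ and*
$$\mathbb EF(S)\ge c\rho\cdot OPT-\epsilon.$$
*In particular, the ratio is at least $c/4$ when all in-weights are at most $1$.*

## 5 Proof of the Main Theorem

We first define the ceiling. We then turn an optimal set into a fractional vector with small weight on each chain. Finally, we cut the optimal cascade into pieces and pay for each piece with a marginal value of that vector. All constants in $O(\cdot)$ are absolute.

### 5.1 The Ceiling

The *ancestors* of $x$ are $x_0=x,x_1,x_2,\dots$, where $x_{i+1}$ is the parent of $x_i$. The list ends at a node without a parent, or just before a repetition.

In a live-edge graph $g$, the *trail* of $x$ is the initial part of this list obtained by following main edges backward while they are live. Its length is that of all live main edges entering its nodes. Define
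$$Z_t(g)=\{x:\text{the trail of }x\text{ has length at least }t\text{, or one of its nodes has a live side edge}\}.$$
This set grows when live edges are added or $t$ decreases. If $x\notin Z_t(g)$, no live edge enters its trail from outside, so only trail nodes can reach $x$.

We run Algorithm 1 with $Z=Z_\rho$ and $\beta=1/4$. The chains are the node sets of simple main-edge paths of length less than $\rho$, including single nodes. Thus the trail of any $x\notin Z$ is a chain, and each $S_i$ meets any given chain with probability at most $1/4$.

The analysis also uses the larger ceiling $Z'=Z_\lambda$, where $\lambda=\rho/4$. From the definition of resistance,
$$\frac{a_v}{1-a_v}\le\frac{\eta_v}\rho.\tag{5.1}$$
Consequently $1-a_v\ge e^{-\eta_v/\rho}$ and $d_v\ge\frac12\min(\eta_v,\rho)$.

**Lemma 5.1.** *Let $0<t\le\rho/2$, and let $\pi$ be a possibly empty simple main-edge path ending at $x$, of length at most $t/2$. Then*
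$$\Pr[x\notin Z_t\text{ and }\pi\text{ is live}]\ge t/14.$$

*Proof.* Take any set of nodes whose values $\eta_v$ sum to less than $t$. With probability at least $(1-t)e^{-t/\rho}>0.3$, all their main edges are live and all their side edges are dead. This proves the lemma if the sum over all ancestors of $x$ is less than $t$.

Otherwise, let $j$ be the first index with $\eta_{x_0}+\dots+\eta_{x_j}\ge t$, and let $\pi$ start at $x_s$. Then $s\le j$ and $\eta_{x_s}+\dots+\eta_{x_j}\ge t/2$. For $s\le i\le j$, consider the event that each of $x_0,\dots,x_{i-1}$ has exactly its main edge live, and $x_i$ has no live in-edge. These events are disjoint, and each implies the required one. Their total probability is at least
$$0.3\sum_{i=s}^j\tfrac12\min(\eta_{x_i},\rho)\ge0.3\,t/4>t/14.\qquad∎$$

**Lemma 5.2.** *For every $O\subseteq V$, we have $\mathbb Ef^{Z'}(R(O))\ge(\rho/56)F(O)$.*

*Proof.* Condition on $R(O)=A$. This event depends only on edges with tails in $A$, and it makes all edges from $A$ to $V\setminus A$ dead. For $x\notin A$, the conditional probability of $x\notin Z'$ therefore equals its probability in the network with all edges from $A$ deleted. Deleting edges only shrinks $Z'$, so this probability is at least $\lambda/14$ by Lemma 5.1. Apply Lemma 4.1(a) to the set attaining $f^{Z'}(A)$. ∎

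### 5.2 A Fractional Seed Vector

Each component of the main edges is either a rooted tree or a cycle with trees attached. We assign every node a *scale* $w_v\le\lambda$, and mark some nodes as *anchors*.

- A node $v$ on no main cycle has $w_v=\lambda$. Let $D(v)$ be the length of the main path to $v$ from its root or its cycle. It is an anchor if $(D(v)-\eta_v,D(v)]$ contains a multiple of $\lambda$.
- On a main cycle of length $\Lambda>0$, every node has $w_v=\Lambda/\max(3,\lceil\Lambda/\lambda\rceil)$. Let $D(v)$ be its position along the cycle, measured from a fixed node. It is an anchor if $(D(v)-\eta_v,D(v)]$ contains a multiple of $w_v$. Here $w_v=\Lambda/3$ or $w_v\ge3\lambda/4$.
- A main cycle of length zero has scale zero and no anchors.

Each chain contains $O(1)$ anchors. Along a run of consecutive non-anchors off the cycle, the values $\eta_v$ sum to less than $\lambda$. Along such a run on a cycle of positive length, they sum to less than the scale of that cycle.

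Fix an optimal set $O$. A main cycle of length zero is always live, so we may assume that it contains at most one node of $O$.

For $o\in O$, let $\pi_o$ be the main path to $o$ from its nearest ancestor in $O\setminus\{o\}$, if there is one. Write $\eta(\pi_o)$ for its length. Call $o$ *near* if $\pi_o$ exists and $\eta(\pi_o)<w_o$, and *far* otherwise.

For a near node $o$ with ancestors $x_0,x_1,\dots$, let $\Pi_o=\{x_0,\dots,x_j\}$, where $j$ is the first index such that
$$x_j\text{ is an anchor}\quad\text{and}\quad\eta_{x_0}+\dots+\eta_{x_j}\ge2w_o.$$
If there is no such index, let $\Pi_o$ consist of all ancestors of $o$. The bounds on runs of non-anchors have two consequences.

- The set $\Pi_o$ is a chain, because its path has length less than $2w_o+2\lambda\le\rho$.
- If $o$ lies on a main cycle, the index $j$ exists. Otherwise the cycle would have length less than $2w_o+w_o\le\Lambda$.

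Let $\Pi$ be the union of the sets $\Pi_o$. Define $y$ by adding the following weights:

1. weight $1$ on each far node of $O$ and on each anchor in $\Pi$;
2. weight $\eta_u/\rho$ on each non-anchor $u\in\Pi$;
3. weight $7\eta(\pi_o)/w_o$ on each near node $o$.

**Lemma 5.3.** *There is an absolute constant $M\ge1$ such that $y/M$ is feasible.*

*Proof.* Consider a chain. Its anchors contribute $O(1)$. Every non-anchor has $\eta_u<\lambda$, and only the most upstream node can have its main edge outside the chain's path. So the weights of type 2 total at most $(\rho+\lambda)/\rho$.

Now consider the weights given to far and near nodes. The most upstream node of $O$ in the chain receives at most $7$. Each other node $o$ of $O$ in the chain has $w_o>0$ and receives at most $7\eta(\pi_o)/w_o$. Their paths $\pi_o$ are edge-disjoint and lie in the chain. The nodes with $w_o\ge3\lambda/4$ therefore contribute $O(\rho/\lambda)=O(1)$. The remaining ones lie on a single cycle with scale $\Lambda/3$, and contribute at most $21$.

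Thus every chain has weight $O(1)$. The vector $y$ is supported on at most $k$ chains, namely the far singletons and the sets $\Pi_o$. So its total is $O(k)$. ∎

### 5.3 Cutting the Optimal Cascade into Pieces

For each near node $o$, let $Q_o$ be the event that $o\notin Z_{2w_o}$ and $\pi_o$ is live. Lemma 5.1 gives $\Pr[Q_o]\ge w_o/7$.

Independently of $g$, draw an auxiliary live-edge graph conditioned on $Q_o$, and let $T_o$ be the trail of $o$ in it. Form $g^o$ by taking the in-edges of the nodes of $T_o$ from the auxiliary graph, and all other edges from $g$.

**Lemma 5.4.** *For each near node $o$:*

*(a) The graph $g^o$ has the law of a live-edge graph conditioned on $Q_o$. It is independent of the states in $g$ of the edges of $\pi_o$.*

*(b) We have $T_o\subseteq\Pi_o$, and $R_{g^o}(o)$ is the set reachable from $o$ in $g$ while avoiding $T_o\setminus\{o\}$.*

*(c) We have $Z(g^o)\subseteq Z'(g)$. If $S\cap\Pi_o=\emptyset$, then also $R_{g^o}(S)\subseteq R_g(S)$.*

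*Proof.* (a) For a fixed set $T$, the event that the trail of $o$ is $T$ and $Q_o$ holds depends only on the in-edges of $T$. Given those edges, all others have their original law, so replacing them by the edges of $g$ preserves the distribution. The edges of $\pi_o$ are always taken from the auxiliary graph, which gives the independence.

(b) The trail has length less than $2w_o$, so it lies in $\Pi_o$. In $g^o$, no live edge enters $T_o$ from outside. No live edge leads from $o$ into $T_o$ either. Such an edge would close a main cycle through $o$, whose length is at least $3w_o$. Since the edges with heads outside $T_o$ are unchanged, the claim follows.

(c) Let $x\notin Z'(g)$. Its trail in $g^o$ follows its trail in $g$ until it meets $T_o$, if ever, and then stays in $T_o$. It has no live side edge, and its length is less than $\lambda+2w_o<\rho$. Thus $x\notin Z(g^o)$. If $S$ misses $\Pi_o$, then live paths from $S$ in $g^o$ never enter $T_o$, so they are also live in $g$. ∎

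We define *pieces* of three types, matching the three types of weight:

1. $R_g(u)$, for each far node $u\in O$ and each anchor $u\in\Pi\cap R_g(O)$;
2. $R_g(u)$, for each non-anchor $u\in\Pi\cap R_g(O)$ with a live side edge in $g$;
3. $R_{g^o}(o)$, for each near node $o$ whose path $\pi_o$ has a dead edge in $g$.

**Lemma 5.5.** *The union of the pieces is $R_g(O)$.*

*Proof.* Every piece lies in $R_g(O)$. Conversely, let $x\in R_g(o)$ with $o\in O$. While $o$ is near and $\pi_o$ is live, replace $o$ by the first node of $\pi_o$. This preserves $x\in R_g(o)$.

If the replacement never stops, we reach a near node $o$ on a fully live main cycle. Then $\Pi_o$ contains an anchor on that cycle, and its piece contains $x$. If the replacement stops at a far node, that node's piece contains $x$.

Otherwise $o$ is near and has a piece of type 3. Take a simple live path from $o$ to $x$. If it avoids $\Pi_o\setminus\{o\}$, then $x$ lies in this piece by Lemma 5.4(b). If not, let $u$ be its first node in $\Pi_o\setminus\{o\}$.

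If the path enters $u$ by a side edge, then $R_g(u)$ is a piece of type 1 or 2. If it enters by the main edge, then the parent of $u$ is not in $\Pi_o\setminus\{o\}$, so $u$ is the last node of $\Pi_o$. Were this node not an anchor, $\Pi_o$ would contain all ancestors of $o$, and the parent of $u$ would be $o$. But then $o$ lies on a main cycle, in which case $\Pi_o$ does end at an anchor. So $u$ is an anchor and $R_g(u)$ is a piece. In both cases that piece contains $x$. ∎

### 5.4 Paying for the Pieces

**Lemma 5.6.** *Let $S$ be a random seed set that meets each chain with probability at most $1/4$. Then*
$$\mathbb E\sum_uy_u\Delta(u\mid S)\ge\frac\rho{112}\,OPT-(M+1)\,\mathbb EH(S).$$

*Proof.* Take $g$ and the auxiliary graphs independent of $S$, and put $X=R_g(S)$. Discard each piece of type 3 whose set $\Pi_o$ meets $S$. Let $A$ be the union of the remaining pieces. We bound $\mathbb Ef^{Z'}(A\cup X)$ from both sides.

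*Lower bound.* Fix $g$ and the auxiliary graphs, so that only $S$ is random. Let $B=A\cup(X\setminus Z')$. By Lemma 5.5, and because each $\Pi_o$ is a chain, every node of $R_g(O)$ lies in $B$ with probability at least $3/4$. Any other node can lie in $B$ only if it is outside $Z'$ and $S$ meets its trail. That trail is a chain, so this has probability at most $1/4$. Monotonicity on $Z'$, Lemma 4.1(a) and Lemma 5.2 give
$$\mathbb Ef^{Z'}(A\cup X)\ge\mathbb Ef^{Z'}(B)\ge\tfrac12\,\mathbb Ef^{Z'}(R(O))\ge\frac\rho{112}\,OPT.\tag{5.2}$$

*Upper bound.* Now fix $S$. For a live-edge graph $\tilde g$, define
$$\Gamma_u(\tilde g)=f^{Z(\tilde g)}\big(R_{\tilde g}(S)\cup R_{\tilde g}(u)\big)-f^{Z(\tilde g)\cup R_{\tilde g}(u)}\big(R_{\tilde g}(S)\big).$$
This is nonnegative, because the second minimum ranges over a larger family of sets than the first. Write $\bar\Gamma_u=\mathbb E\Gamma_u(g)$.

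Add the remaining pieces to $X$ one at a time. Suppose a piece equals $R_{\tilde g}(u)$ for a graph $\tilde g$ with $Z(\tilde g)\subseteq Z'(g)$ and $R_{\tilde g}(S)\subseteq X$. By (4.1), adding it increases $f^{Z'(g)}$ by at most $\Gamma_u(\tilde g)$, whichever pieces came before. We choose $\tilde g$ according to the type.

1. Take $\tilde g=g$. The expected charge is at most $\bar\Gamma_u$.
2. Obtain $\tilde g$ by deleting the side edges of $u$. This preserves $R(u)$ and can only shrink $Z$ and $R(S)$. The graph $\tilde g$ is independent of the deleted states, and has the law of $g$ conditioned on an event of probability $1-a_u$. By (5.1), the expected charge is at most $\frac{a_u}{1-a_u}\bar\Gamma_u\le\frac{\eta_u}\rho\bar\Gamma_u$.
3. Take $\tilde g=g^o$, which is allowed by Lemma 5.4(c). The path $\pi_o$ has a dead edge with probability at most $\eta(\pi_o)$. By Lemma 5.4(a), the expected charge is at most $\frac{\eta(\pi_o)}{\Pr[Q_o]}\bar\Gamma_o\le\frac{7\eta(\pi_o)}{w_o}\bar\Gamma_o$.

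These coefficients are the weights defining $y$. Since $f^{Z'}(X)\le f^Z(X)$, we obtain
$$\mathbb E\big[f^{Z'}(A\cup X)\,\big|\,S\big]\le H(S)+\sum_uy_u\bar\Gamma_u.\tag{5.3}$$

It remains to compare $\bar\Gamma_u$ with $\Delta(u\mid S)$. In each graph $g$, choose $L_u\subseteq R(u)$ with $f^{Z\cup R(u)}(X)=f^Z(X\cup L_u)$. Then
$$\Gamma_u(g)=f^Z(R(u)\mid X)-f^Z(L_u\mid X).$$
A node outside $Z$ is reachable only from its trail, which is a chain. By Lemma 5.3, the sets $L_u$ with weights $y_u$ therefore have load at most $M$ outside $Z$. Lemma 4.1(b) yields
$$\sum_uy_u\bar\Gamma_u\le\sum_uy_u\Delta(u\mid S)+M\,H(S).\tag{5.4}$$
Average (5.3) and (5.4) over $S$, and combine them with (5.2). ∎

*Proof of Theorem 4.2.* Apply (4.2) to the feasible vector $y/M$, and Lemma 5.6 to $S_i$. With
$$\tau=\frac{\rho\,OPT}{112(M+1)},\qquad\kappa=\frac{M+1}{4Mk}\in\Big[\frac1{4k},\frac12\Big],$$
we get $h_{i+1}\ge(1-\kappa)h_i+\kappa\tau-\epsilon/k$. Since $h_0\ge0$,
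$$\mathbb EF(S_k)\ge h_k\ge(1-e^{-1/4})\,\tau-\epsilon.$$
This proves the theorem with $c=(1-e^{-1/4})/(112(M+1))$. The statement about in-weights follows from Observation 1. ∎

## 6 Conclusion

Submodular adoption does not need to be monotone to be approximable. Under independent cascade, and assuming NP ≠ RP, the best worst-case ratio is proportional to the resistance of the network. In-weight $1$ is the exact boundary between a constant ratio and polynomial inapproximability, and the weighted cascade model lies on the tractable side.

Several questions remain. The constant in Theorem 4.2 is small and has not been optimized. Its proof uses seeds outside the optimal set, so it does not cover restrictions on who may be seeded. The algorithm is polynomial but far slower than polling methods, and we have not evaluated it experimentally. Finally, we do not know whether the linear threshold model admits a constant ratio on all networks.

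## References

[1] R. Abebe, L. Adamic, and J. Kleinberg, *Mitigating overexposure in viral marketing*, in AAAI, 2018.

[2] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, *Maximizing social influence in nearly optimal time*, in SODA, 2014.

[3] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, *Submodular maximization with cardinality constraints*, in SODA, 2014.

[4] U. Feige, V. Mirrokni, and J. Vondrák, *Maximizing non-monotone submodular functions*, SIAM Journal on Computing, 40 (2011).

[5] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] X. He and D. Kempe, *Stability of influence maximization*, arXiv:1501.04579, 2015.

[8] T. Jin, T. Xu, H. Zhong, E. Chen, Z. Wang, and Q. Liu, *Maximizing the effect of information adoption: A general framework*, in SDM, 2018.

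[9] D. Kempe, J. Kleinberg, and É. Tardos, *Maximizing the spread of influence through a social network*, in SIGKDD, 2003.

[10] J. Håstad, *Clique is hard to approximate within $n^{1-\epsilon}$*, Acta Mathematica, 182 (1999).

[11] L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 1983.

[12] W. Lu, W. Chen, and L. V. S. Lakshmanan, *From competition to complementarity: Comparative influence diffusion and maximization*, PVLDB, 9 (2015).

[13] E. Mossel and S. Roch, *On the submodularity of influence in social networks*, in STOC, 2007.

[14] M. R. Padmanabhan, Y. Zhu, S. Basu, and A. Pavan, *Maximizing submodular functions under submodular constraints*, in UAI, 2023.

[15] D. Romero, B. Meeder, and J. Kleinberg, *Differences in the mechanics of information diffusion across topics*, in WWW, 2011.

[16] J. Tang, X. Tang, and J. Yuan, *Towards profit maximization for online social network providers*, in INFOCOM, 2018.

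[17] Z. Wang, E. Chen, Q. Liu, Y. Yang, Y. Ge, and B. Chang, *Maximizing the coverage of information propagation in social networks*, in IJCAI, 2015.

[18] S. Seddighin, *Maximizing social influence in almost linear time*, arXiv:2609.36236, 2026.

[19] Z. Zhang, *Budget-independent influence maximization in nearly linear time*, arXiv:2609.23604, 2026.

[20] D. Zuckerman, *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number*, Theory of Computing, 3 (2007).
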